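\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newcommand{\alg}{\texttt{CSE-FSL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1}\hspace{0.1in}}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}

\begin{document}

\title{A Short Convergence Proof for Communication and Storage Efficient Federated Split Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Communication and storage efficient federated split learning (\alg) trains the client layers of a model on a local loss and updates one server model sequentially. Mu and Shen stated two non-convex convergence bounds for it, one for each side of the split. We give elementary, self-contained proofs of both, with equal or smaller constants and no upper limit on the learning rates. We assume smooth losses, independent mini-batches, and bounded second moments of the stochastic gradients. At the server, the moment bound must also cover the outputs of the optimal client model. The original statement does not say this, and we show that it is false if this requirement is dropped. The client bound takes a few lines for arbitrary local data, and so does the server bound when all clients sample from one distribution. A longer argument gives the server bound, with the original constants, for arbitrary local datasets.
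\end{abstract}

\section{Introduction}
\label{sec:intro}
Federated learning (FL) \cite{mcmahan} trains a shared model on data that stay with the clients, but each client must hold the whole model. Split learning \cite{gupta} moves the later layers to a server, which receives the outputs of the early layers (the \emph{smashed data}). Federated split learning (FSL) \cite{thapa} lets the clients of a split model work in parallel, and local losses \cite{han21} spare them from waiting for gradients from the server.

The \alg{} method of Mu and Shen \cite{mu23} combines local losses with a single server model. Its guarantee consists of a client-side bound and a server-side bound \cite[Props.~1 and~2]{mu23}, stated there without proof. The journal version \cite{mu25} treats constant learning rates of order $T^{-1/2}$. We have not seen its proofs and make no line-by-line comparison with them. Other FSL methods are analyzed in \cite{han24,nair,kou}.

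The aim of this paper is to derive both bounds as directly as possible. We assume smoothness, independent mini-batches, and bounded second moments, the last also on the smashed data of the optimal client model. The main observation is that the gradient at the start of a round is then bounded in mean square by some $G$, so the drift caused by $i$ steps of size $\eta$ can be charged \emph{linearly}, at a cost of $iL\eta^2G^2$. Each step costs a further $\frac12L\eta^2G^2$, and the identity $\sum_{i<N}(i+\frac12)=N^2/2$ produces the server constant of \cite{mu23}. No drift recursion, variance or dissimilarity parameter, or learning-rate condition is needed.

This gives proofs of a few lines for the clients, with any local data, and for the server, when the clients share one sampling distribution. That is the usual meaning of the independent and identically distributed (IID) setting, to which \cite{mu23} restricts its analysis. Finite IID datasets still have different empirical distributions, so we also prove the server bound for arbitrary local datasets. That proof takes about a page.

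Section~\ref{sec:model} recalls the method and the earlier analysis. Section~\ref{sec:main} states the results and gives the short proofs. Section~\ref{sec:general} treats arbitrary local datasets, and Section~\ref{sec:conc} concludes.

\section{Existing Method and Analysis}
\label{sec:model}
We first fix the optimization problem and the training pipeline, and then review the bounds to be proved.

\subsection{Client-Side and Server-Side Losses}
Client $i\in\{0,\dots,N-1\}$ samples from a distribution $\nu_i$, for example the uniform distribution on its dataset $D_i$. The vector $w=(\mathbf{x}_c,\mathbf{a}_c)$ collects the client-side model and its auxiliary network, and $x$ is the server-side model. Let $g_w(z)$ denote the smashed data of a sample $z$, together with its label. The client-side loss is
\[
F_c=\frac1N\sum_i F_{c,i},\qquad F_{c,i}(w)=\int l_c(w;z)\,\nu_i(dz).
\]
Let $w^*$ minimize $F_c$, and let $P_i^*$ be the law of $g_{w^*}(z)$ for $z\sim\nu_i$. The server-side loss is
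\[
F_s=\frac1N\sum_i F_{s,i},\qquad F_{s,i}(x)=\int l_s(x;\zeta)\,P_i^*(d\zeta).
\]
Both losses are finite and bounded below. The initial models $w^0,x^0$ are fixed, and we put $\Delta_c=F_c(w^0)-\inf F_c$ and $\Delta_s=F_s(x^0)-\inf F_s$.

\subsection{\alg}
\label{subsec:alg}
Mini-batches are mutually independent, and every sample in a batch of client $i$ has law $\nu_i$. Round $t$ uses a non-random learning rate $\eta_t>0$ and proceeds as follows \cite[Eqs.~(5)--(9)]{mu23}.

\mypara{Step 1: local training.} Client $i$ sets $w_{i,0}^t=w^t$ and computes $w_{i,m+1}^t=w_{i,m}^t-\eta_tv_{i,m}^t$ for $0\le m<M$. Here $v_{i,m}^t$ is the average of $\nabla l_c(w_{i,m}^t;z)$ over a new mini-batch.

\mypara{Step 2: upload.} Client $i$ sends the smashed data of its last mini-batch, computed with $w_{i,M-1}^t$. Given that model, each uploaded sample has a law that we call $P_i^t$.

\mypara{Step 3: server update.} The server sets $x_0^t=x^t$, computes $x_{i+1}^t=x_i^t-\eta_tv_i^t$ for $0\le i<N$, and puts $x^{t+1}=x_N^t$. Here $v_i^t$ is the average of $\nabla l_s(x_i^t;\zeta)$ over the upload of client $i$. Any other order of service fixed in advance is covered by renumbering the clients in each round.

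\mypara{Step 4: aggregation.} The next client-side model is $w^{t+1}=\frac1N\sum_iw_{i,M}^t$.

\smallskip
The mismatch in the smashed data is measured by the $L^1$ distance $\int|dP_i^t-dP_i^*|\le2$. In \cite{mu23} this distance appears outside all expectations. Accordingly, we let $d_i^t$ be any non-random number that bounds it almost surely.

\subsection{Known Convergence Bounds}
With all sums over $t$ running from $0$ to $T-1$, define
\[
\Gamma_T=\sum_t\eta_t,\qquad S_T=\sum_t\eta_t^2,\qquad B_T=\sum_t\eta_t\sum_id_i^t.
\]
Propositions~1 and~2 of \cite{mu23} assert that
\begin{align}
\frac1{\Gamma_T}\sum_t\eta_t\E\|\nabla F_c(w^t)\|^2
&\le\frac{4\Delta_c+2M^2LG_1^2S_T}{(2M-1)\Gamma_T},\label{eq:oldc}\\
\frac1{\Gamma_T}\sum_t\eta_t\E\|\nabla F_s(x^t)\|^2
&\le\frac{4\Delta_s+4G_2^2B_T+2N^2LG_2^2S_T}{(2N-1)\Gamma_T},\label{eq:olds}
\end{align}
where $L,G_1,G_2$ are the smoothness and moment constants given below. The symbol $M$ is not defined in \cite{mu23}, and we take it to be the number of local steps, called $h$ there. We also read $F_c(\mathbf{x}_s^*)$ in the original server bound as a misprint for $F_s(\mathbf{x}_s^*)$.

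The closest earlier analysis is that of Belilovsky, Eickenberg and Oyallon \cite{belilovsky}. It treats one stream of activations, and its convergence bound involves the square root of the distance. Han \emph{et al.} \cite{han24} handle a sequential server without local losses, but their non-convex result needs a dissimilarity bound and small learning rates. Neither result gives \eqref{eq:olds}.

Our tools are standard. We use descent and telescoping as in \cite{bottou}, regard a round as one inexact gradient step as in \cite{bertsekas}, and bound the drift by second moments as in \cite{stich}. The Cauchy--Schwarz estimate \eqref{eq:bias} follows \cite{belilovsky}, and completing the square around a biased gradient follows \cite{ajalloeian}. The auxiliary points of Section~\ref{sec:general} are in the spirit of perturbed iterates \cite{mania}. Our contribution is an arrangement of these tools that reaches \eqref{eq:oldc} and \eqref{eq:olds} for all learning rates.

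\section{Convergence Analysis}
\label{sec:main}

\subsection{Assumptions and Main Results}
\begin{Assumption}\label{ass:smooth}
The gradients $\nabla l_c(\cdot\,;z)$ and $\nabla l_s(\cdot\,;\zeta)$ are $L$-Lipschitz for all $z$ and $\zeta$.
\end{Assumption}

\begin{Assumption}\label{ass:moment}
For all $t$, all $m<M$ and all $i,j<N$:
\begin{enumerate}
\item[(a)] $\E\int\|\nabla l_c(w_{i,m}^t;z)\|^2\,\nu_i(dz)\le G_1^2$;
\item[(b)] $\E\int\|\nabla l_s(x_i^t;\zeta)\|^2\,P_i^t(d\zeta)\le G_2^2$;
\item[(c)] $\E\int\|\nabla l_s(x_j^t;\zeta)\|^2\,P_i^*(d\zeta)\le G_2^2$.
\end{enumerate}
\end{Assumption}

Assumption~\ref{ass:smooth} is used only through the $L$-smoothness of the $F_{c,i}$ and $F_{s,i}$. Parts (a) and (b) are the moment bounds of \cite{mu23}, which we need only on average over the sample.

Part (c) is not written in \cite{mu23}, but Section~\ref{subsec:example} shows that \eqref{eq:olds} is false without it. It holds automatically in the setting of \cite{belilovsky}, where $\int\|\nabla l_s(x;\cdot)\|^2dP_i^t\le G_2^2$ for every $x$ and $t$, and $d_i^t\to0$. Indeed, $\int\min\{K,\|\nabla l_s(x;\cdot)\|^2\}\,dP_i^*\le G_2^2+Kd_i^t$ in that case, and one lets $t\to\infty$ and then $K\to\infty$.

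\begin{Proposition}\label{prop:c}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:moment}(a), the client-side model of Section~\ref{subsec:alg} satisfies, for every $T\ge1$,
\begin{equation}\label{eq:newc}
\frac1{\Gamma_T}\sum_t\eta_t\E\|\nabla F_c(w^t)\|^2
\le\frac{\Delta_c+M^2LG_1^2S_T}{M\Gamma_T}.
\end{equation}
\end{Proposition}

\begin{Proposition}\label{prop:s}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:moment}(b,c), the server-side model of Section~\ref{subsec:alg} satisfies, for every $T\ge1$,
\begin{equation}\label{eq:news}
\frac1{\Gamma_T}\sum_t\eta_t\E\|\nabla F_s(x^t)\|^2
\le\frac{2\Delta_s+2G_2^2B_T}{N\Gamma_T}+\kappa\,\frac{LG_2^2S_T}{\Gamma_T},
\end{equation}
with (i) $\kappa=N$ if all $\nu_i$ are equal, and (ii) $\kappa=2N^2/(2N-1)$ for arbitrary $\nu_i$.
\end{Proposition}

Since $1/k\le2/(2k-1)$ for $k\ge1$, these bounds imply \eqref{eq:oldc} and \eqref{eq:olds} term by term. The remaining two assumptions of \cite{mu23} are not needed for the inequalities. If $\sum_{t\ge0}\eta_t=\infty$ and $\sum_{t\ge0}\eta_t^2<\infty$, the right side of \eqref{eq:newc} tends to zero. So does that of \eqref{eq:news} if, in addition, $\sum_id_i^t\to0$.

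In the proofs we fix a round and drop the index $t$ where possible. For random vectors we write
\[
\ip XY=\E[X^\top Y],\qquad |X|=\ip XX^{1/2}.
\]
Every $L$-smooth function $F$ then satisfies the descent inequality
\begin{equation}\label{eq:descent}
\E F(Y)\le\E F(X)+\ip{\nabla F(X)}{Y-X}+\tfrac L2|Y-X|^2.
\end{equation}
The iterates are square integrable by Assumption~\ref{ass:moment}, so all expectations below are finite.

\subsection{Client-Side Model}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:c}]
Let $u=\nabla F_c(w^t)$. Jensen's inequality gives $|u|\le G_1$ and $|v_{i,m}|\le G_1$. Hence $|w_{i,m}-w^t|\le m\eta G_1$ and $|w^{t+1}-w^t|\le M\eta G_1$. As each mini-batch is independent of the past,
\[
\ip u{v_{i,m}}=\ip u{\nabla F_{c,i}(w_{i,m})}\ge\ip u{\nabla F_{c,i}(w^t)}-mL\eta G_1^2.
\]
The last inner product averages over $i$ to $|u|^2$. Applying \eqref{eq:descent} to $w^{t+1}-w^t=-\frac\eta N\sum_{i,m}v_{i,m}$ therefore gives
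\[
M\eta|u|^2\le\E[F_c(w^t)-F_c(w^{t+1})]+\Big(\frac{M(M-1)}2+\frac{M^2}2\Big)L\eta^2G_1^2.
\]
Bound the factor in parentheses by $M^2$, sum over $t$, and divide by $M\Gamma_T$.
\end{IEEEproof}

\subsection{Server-Side Model}
Let $\mathcal H_i$ be generated by all earlier rounds, the first $M-1$ batches of every client in this round, and the last batches of clients $0,\dots,i-1$. Then $x_i$ and $P_i^t$ are $\mathcal H_i$-measurable. Put
\[
\mu_i=\E[v_i\mid\mathcal H_i]=\int\nabla l_s(x_i;\cdot)\,dP_i^t,\qquad
p_i=\nabla F_{s,i}(x_i)=\int\nabla l_s(x_i;\cdot)\,dP_i^*,\qquad
a=|\nabla F_s(x_0)|.
\]
As for the clients, Jensen's inequality and the triangle inequality give
\begin{equation}\label{eq:basic}
a\le G_2,\qquad |\mu_i|\le|v_i|\le G_2,\qquad |x_i-x_0|\le i\eta G_2.
\end{equation}
The variation measure of $P_i^t-P_i^*$ has mass at most $d_i$ and is dominated by $P_i^t+P_i^*$. Cauchy--Schwarz for this measure gives
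\begin{equation}\label{eq:bias}
|\mu_i-p_i|^2\le d_i\,\E\int\|\nabla l_s(x_i;\cdot)\|^2\,d(P_i^t+P_i^*)\le2G_2^2d_i.
\end{equation}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:s}(i)]
Here $F_{s,i}=F_s$, so $p_i=\nabla F_s(x_i)$ and $|p_0|=a$. By \eqref{eq:basic} and \eqref{eq:bias},
\[
2\ip{p_i}{\mu_i}\ge|p_i|^2-|\mu_i-p_i|^2
\ge a^2-2a|p_i-p_0|-2G_2^2d_i
\ge a^2-2iL\eta G_2^2-2G_2^2d_i.
\]
Since $\ip{p_i}{v_i}=\ip{p_i}{\mu_i}$, applying \eqref{eq:descent} to one server step gives
\[
\tfrac12\eta a^2\le\E[F_s(x_i)-F_s(x_{i+1})]+\eta G_2^2d_i+\big(i+\tfrac12\big)L\eta^2G_2^2.
\]
Sum over $i$, using $\sum_{i<N}(i+\frac12)=N^2/2$. Then sum over $t$ and divide by $N\Gamma_T/2$.
\end{IEEEproof}

Both parts of Proposition~\ref{prop:s} use $d_i^t$ only through \eqref{eq:bias}. Hence, if the integrals in Assumption~\ref{ass:moment}(b,c) are at most $G_2^2$ almost surely, $d_i^t$ may instead be the \emph{expected} $L^1$ distance.

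\subsection{Why Assumption~\ref{ass:moment}(c) Cannot Be Dropped}
\label{subsec:example}
Take $N=M=1$, a single sample, $\eta_t=1/(1+t)$, scalar models with $w^0=x^0=R>0$, and
\[
l_c(w)=\sqrt{1+(w+1)^2},\qquad g_w=\max\{w,0\},\qquad l_s(x;\zeta)=\tfrac12(x-\zeta)^2.
\]
Then $w^*=-1$ and $F_s(x)=x^2/2$. The smashed data $\zeta_t=g_{w^t}$ move by at most $\eta_t$ in round $t$. The server gradient $e_t=x^t-\zeta_t$ thus satisfies $e_0=0$ and $|e_{t+1}|\le(1-\eta_t)|e_t|+\eta_t$, so $|e_t|\le1$. Assumptions~\ref{ass:smooth} and~\ref{ass:moment}(a,b) hold with $L=G_1=G_2=1$.

The sequence $w^t$ is non-increasing, and it drops by at least $\eta_t/\sqrt2$ whenever $w^t\ge0$. Hence $\zeta_t=0$ eventually, and the distances are even summable over $t$. Now take $T=4$, so that $\Gamma_T=25/12$, and let $R\to\infty$. The left side of \eqref{eq:olds} is at least $(R-25/12)^2$, whereas the right side is $\frac{24}{25}R^2+O(1)$. So \eqref{eq:olds} fails for large $R$.

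\section{Arbitrary Local Datasets}
\label{sec:general}

\subsection{Pointwise Bounded Gradients}
Suppose first that $\|\nabla l_s(x_j^t;\zeta)\|\le G_2$ almost surely for all smashed data $\zeta$, which is stronger than Assumption~\ref{ass:moment}(b,c). Then the client proof also covers the server, for any $\nu_i$. Indeed, $|\mu_i-p_i|\le G_2d_i$, so with $u=\nabla F_s(x_0)$,
\[
\ip u{v_i}\ge\ip u{\nabla F_{s,i}(x_0)}-iL\eta G_2^2-G_2^2d_i.
\]
Applying \eqref{eq:descent} to the whole round and summing over $t$ bounds the left side of \eqref{eq:olds} by $(\Delta_s+G_2^2B_T+N^2LG_2^2S_T)/(N\Gamma_T)$. This implies \eqref{eq:olds}.

\subsection{Bounded Second Moments}
With second moments alone, keeping the constants of \eqref{eq:olds} takes more care. We pass from $x_0$ to $x_N$ along a path that separates the noise from the mean updates.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:s}(ii)]
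If $G_2=0$, then $a=0$ in every round and there is nothing to prove. Otherwise, divide $l_s$ and $L$ by $G_2$ and multiply the server's learning rates by $G_2$. This preserves the iterates and divides both sides of \eqref{eq:news} by $G_2^2$, so we may assume $G_2=1$. Put
\[
\bar p=\frac1N\sum_ip_i,\qquad\bar\mu=\frac1N\sum_i\mu_i,\qquad b=|\bar p|,\qquad r=|\bar\mu|\le1.
\]
The noise terms $\xi_i=v_i-\mu_i$ are martingale differences, and $\sigma_i^2=|\xi_i|^2\le1-|\mu_i|^2$. In particular, $\sum_i\sigma_i^2\le N(1-r^2)$.

\mypara{Step 1: descent along three segments.} Define
\[
y=x_0-\eta\sum_{k<N-1}\xi_k,\qquad y'=y-N\eta\bar\mu=x_{N-1}-\eta\mu_{N-1},
\]
so that $x_N=y'-\eta\xi_{N-1}$. Apply \eqref{eq:descent} from $x_0$ to $y$ and from $y'$ to $x_N$. The linear terms vanish, because $x_0$ is $\mathcal H_0$-measurable and $y'$ is $\mathcal H_{N-1}$-measurable. Together these two segments raise $\E F_s$ by at most $\frac12L\eta^2\sum_i\sigma_i^2$.

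At the point $(1-s)y+sy'$ of the middle segment, $\nabla F_{s,i}$ differs from $p_i$ by at most $L(1-s)|y-x_i|+Ls|y'-x_i|$ in the norm $|\cdot|$. We integrate over $s\in[0,1]$, average over $i$, and add the other two segments. With $\delta=\E[F_s(x_0)-F_s(x_N)]$, this gives
\begin{equation}\label{eq:path}
N\eta\ip{\bar p}{\bar\mu}\le\delta+\frac{L\eta^2}2N(1-r^2)+\frac{L\eta r}2\sum_i\big(|y-x_i|+|y'-x_i|\big).
\end{equation}

\mypara{Step 2: the distances.} By \eqref{eq:basic}, $|y'-x_i|\le(N-i)\eta$. Next,
\[
(y-x_i)/\eta=\sum_{k<i}\mu_k-\sum_{i\le k<N-1}\xi_k,
\]
and these two sums are orthogonal. With $V_i=\sum_{k<i}\sigma_k^2$, the squared norm is therefore at most $i(i-V_i)+V_{N-1}-V_i$. The inequality $\sqrt q\le(q+(i+1)^2)/(2(i+1))$ gives
\[
\frac{|y-x_i|}\eta\le i+\frac{1+V_{N-1}}{2(i+1)}-\frac{V_i}2.
\]
Let $H=1+\frac12+\dots+\frac1N$. Since $0\le\sigma_k^2\le1$, the last two terms sum over $i$ to
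\[
\frac H2+\frac12\sum_{j=1}^{N-1}(H-j)\sigma_{N-1-j}^2
\le\max_{n\ge1}\frac12\sum_{j=0}^{n-1}(H-j)
=\max_{n\ge1}\frac{n(2H+1-n)}4\le N\theta,
\]
where $\theta=(2H+1)^2/(16N)$. The sum in \eqref{eq:path} is thus at most $\eta N(N+\theta)$, and
\begin{equation}\label{eq:inner}
2\ip{\bar p}{\bar\mu}\le\frac{2\delta}{N\eta}+L\eta\big(1-r^2+(N+\theta)r\big).
\end{equation}

\mypara{Step 3: return to the start of the round.} By smoothness and \eqref{eq:basic}, $a-b\le|\nabla F_s(x_0)-\bar p|\le L\eta(N-1)/2$. It follows that
\[
a^2-b^2-r^2\le L\eta(N-1)(1-r).
\]
This is clear if $a\le b$. If $a>b$, the left side equals $2(a-b)(a-r)-(a-b-r)^2$, which is at most $2(a-b)(1-r)$ because $a\le1$.

By \eqref{eq:bias} and convexity, $b^2+r^2=2\ip{\bar p}{\bar\mu}+|\bar p-\bar\mu|^2\le2\ip{\bar p}{\bar\mu}+\frac2N\sum_id_i$. Combining these two estimates with \eqref{eq:inner} yields
\begin{equation}\label{eq:round}
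a^2\le\frac{2\delta}{N\eta}+\frac2N\sum_id_i+L\eta\big(N+(1+\theta)r-r^2\big).
\end{equation}

\mypara{Step 4: the constant.} The last factor in \eqref{eq:round} is at most $N+(1+\theta)^2/4$. This is at most $2N^2/(2N-1)$ provided that $(1+\theta)^2\le4N/(2N-1)$, which we now check.
\begin{itemize}
\item For $N=1$, we have $\theta=9/16<1$.
\item For $N=2,3,4$, the values of $\theta$ are $1/2$, $49/108$ and $961/2304$, so $(1+\theta)^2\le9/4<16/7\le4N/(2N-1)$.
\item For $N\ge5$, we have $2H+1\le\sqrt{32N/5}$. This holds at $N=5$, where $2H+1=167/30$. From $N$ to $N+1$, the left side grows by $2/(N+1)$ and the right side by more than $1/\sqrt{N+1}$. Hence $\theta\le2/5$ and $(1+\theta)^2<2$.
\end{itemize}
Multiply \eqref{eq:round} by $\eta_t$, sum over $t$, and divide by $\Gamma_T$ to obtain \eqref{eq:news}.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}
We have proved both convergence bounds of \alg{} with equal or smaller constants, for all positive learning rates and arbitrary local datasets. The proofs use smoothness, independent mini-batches and bounded second moments. The moment bound has to include the smashed data of the optimal client model, as our example shows. Charging the drift linearly reduces the client bound to a few lines, and does the same for the server bound when the clients share a distribution or the gradients are bounded pointwise. Only the remaining case requires the longer path argument.

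\end{document}
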